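# Beyond the Block Spark Condition: Critical Shape Spaces in Compressible Structure from Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressible Structure from Motion (SfM) writes each shape in a sequence as a combination of $K$ atoms from an unknown dictionary. The uniqueness guarantee of Kong and Lucey requires any $2K$ atoms to have linearly independent rows. We ask how degenerate the atoms can become before 3D shape is lost. We assume noise-free weak perspective images, known $K$, and generic cameras and coefficients, but the dictionary need not be generic.

Let $K$ linearly independent atoms have joint row rank $r$. For $r\ge K+2$, we prove that their images determine depth, up to reflection, with exactly two exceptions: the atoms lie in a common plane, or their span has a "hidden mode". For $r\ge K+3$, the same criterion governs the cameras and the span. Explicit examples show that neither threshold can be lowered in general. For $K\ge3$, it follows that independence of the rows of any $K-1$ of these atoms suffices, while $K-2$ does not, and that the best coherence threshold has order $1/K$.

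## 1. Introduction

The basis shapes of a deforming object are often far from independent. A part may slide along a line, a sheet may stretch within its plane, and several modes may move the same few points. Standard factorization theory excludes such objects by requiring $K$ basis shapes to have $3K$ independent rows. Kong and Lucey [11], who let each frame choose its own $K$ atoms, require independent rows for any $2K$ atoms. They note that this *block spark condition* leaves some structures out of reach, and they propose coherence as an indicator of reconstructibility.

The condition comes from block sparse dictionary learning, where the coefficient blocks are arbitrary. In SfM, all blocks of a frame are multiples of one camera. We show that this constraint lets the rank fall from $3K$ to $K+2$ while admitting only two kinds of depth ambiguity.

**Contributions:** All results concern exact data, known $K$, and almost all cameras and coefficients.

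- We classify the $K$-dimensional shape spaces of row rank at least $K+2$ whose images do not determine depth. From rank $K+3$, the classification also covers cameras. It can be checked by linear algebra.
- We deduce guarantees for finite compressible sequences that do not need the block spark condition.
- We construct examples that mark the limits of such guarantees, exactly for rank and block independence and up to a constant factor for coherence.

## 2. Background

**Shapes and cameras:** A centered shape with $P$ points is a matrix $X\in\mathbb R^{3\times n}$, where $n=P-1$. A camera is a $2\times3$ matrix $M$ with orthonormal rows $m_1^T,m_2^T$, its scale being absorbed into $X$. Its viewing direction is $\nu=m_1\times m_2$. The frame $(M,X)$ has image $MX$ and depth $z=\nu^TX$.

**Shape spaces:** A shape space is a $K$-dimensional subspace $U\subset\mathbb R^{3\times n}$. Its *row rank* $r$ is the dimension of the span of all rows of its members. For a dictionary $B_1,\dots,B_L$, write $U_S$ for the span of the atoms in a support $S$.

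Atoms are *block independent* if all their rows together are linearly independent. Their *coherence* is the largest absolute cosine between two of these rows.

**Semialgebraic sets:** We use three standard facts [3].

- Sets defined by polynomial conditions and quantifiers are semialgebraic. Such a set either has interior points or has lower dimension and measure zero.
- A semialgebraic relation has a selection that is real analytic on a dense open subset of its domain's interior.
- The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber.

## 3. Related Work

**Low-rank SfM:** The uniqueness theory of Xiao *et al.* [14], Akhter *et al.* [1] and Dai *et al.* [6] assumes $r=3K$.

**Degenerate bases:** The closest work is by Xiao and Kanade [15], who allow bases of rank one or two whose ranks add up to $r$. Their linear constraints give a unique solution when only ranks one and three occur, and leave an ambiguity when rank two occurs. Brandt and Ackermann [4] use rank-one bases for affine reconstruction. We allow arbitrary dependencies among the atoms and decide whether the images themselves are ambiguous. Such classifications are known for rigid scenes [9, 5], but we know of none for shape spaces.

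**Dictionary learning:** Kong and Lucey extend the uniqueness theorem of Hillar and Sommer [10] to blocks. Garfinkle and Hillar [8] weaken the spark condition for signals observed without projection.

**Borrowed ideas:** Hidden modes are a camera analogue of non-reflexive operator spaces [12]. Differentiating a kernel at a point of maximal rank goes back to Flanders [7]. The dimension count in Theorem 2 follows [13, 2].

## 4. Uniqueness of a Shape Space

A *rival* of $U$ is any subspace $U'$ of dimension at most $K$, possibly $U$ itself. A *solution* in $U'$ for the frame $(M,X)$ is a camera $M'$ and a shape $X'\in U'$ with $M'X'=MX$.

**Definition 1.** A solution is *correct* if its depth is $z'=\pm z$. It is *fully correct* if
$$M'=MQ^T,\qquad X'=QX,\qquad U'=QU\qquad\text{for some }Q\in O(3).$$
The space $U$ is *(fully) reconstructible* if, for every rival, almost every frame of $U$ has only (fully) correct solutions.

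**Definition 2.** A space is *planar* if $y^TU=0$ for some $y\ne0$. It is *blind* if every camera annihilates one of its nonzero members. It has a *hidden mode* if $U+\mathbb RY$ is blind for some $Y\in\mathbb R^{3\times n}$.

A camera annihilates exactly the matrices $\nu x$, with $x$ a row vector. For example, the symmetric $3\times3$ matrices are blind because they include every $\nu\nu^T$. So a space containing all trace-free symmetric strains of a rank-three shape has a hidden mode.

**Theorem 1.** *Let $U$ have dimension $K$ and row rank $r$.*

*(a) If $r\ge K+2$, then $U$ is reconstructible if and only if it is not planar and has no hidden mode.*

*(b) If $r\ge K+3$, the same condition is equivalent to full reconstructibility.*

Sufficiency is proved in the supplementary material below. Necessity holds in a strong form.

**Lemma 1.** *Suppose that $U$ is planar with $r>K$, or has a hidden mode with $r\ge4$. Then a single rival gives an incorrect solution for almost every frame.*

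*Proof.* In the planar case, rotate so that all third rows vanish. Let $g=\operatorname{diag}(2,1,1)$ and $U'=gU$. Any nonzero $2\times2$ matrix, divided by its largest singular value, is the left block of a camera. Hence each frame has a solution with $X'=\lambda gX$. Correctness would give $X'^TX'=X^TX$, which is impossible when $X$ has rank two. Almost every $X$ has rank two, since $r>K$.

If $U$ is blind, take $U'=U$ and add to $X$ a large member annihilated by $M$.

Otherwise, let $U+\mathbb RY$ be blind. For almost every $M$ there is a unique $X_M\in U$, rational in $M$, such that $Y+X_M=\nu x$ with $x\neq0$. Choose a nonzero linear functional $\ell$ on $U$, scaled so that $\ell(X_M)\not\equiv1$. Put $U'=\{X+\ell(X)Y:X\in U\}$. Then
$$X'=X+s\,\nu x,\qquad s=\frac{\ell(X)}{1-\ell(X_M)},$$
lies in $U'$ and has image $MX$. Its depth $z+sx$ equals $\pm z$ only if $s=0$ or $z\in\mathbb Rx$. Both events have measure zero, because $\dim\nu^TU\ge r/3>1$ for almost every $\nu$. □

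**Lemma 2.** *If $U$ has a hidden mode, then $r\le3K-5$, and every plane through the origin contains the columns of some nonzero member of $U$.*

*Proof.* Let $V=U+\mathbb RY$ be blind. Take directions $\nu_1,\dots,\nu_4$, any three of them independent, and nonzero members $Y_j=\nu_jx_j$ of $V$.

If the $Y_j$ are independent, they span four dimensions of row rank at most four. Otherwise $Y_4$ is a combination of the other three, which forces all $x_j$ to be parallel. They then span three dimensions of row rank one. In both cases $r\le3\dim V-8\le3K-5$.

For the second claim, let $\nu_1,\nu_2$ span the plane. Some nontrivial combination of $Y_1,Y_2$ lies in $U$. □

When $r\ge K+2$, a hidden mode thus forces $r\ge6$. Lemma 1 therefore proves necessity in Theorem 1.

**Corollary 1.** *The span of $K$ linearly independent atoms is reconstructible if*
$$r\ge\max(2K+1,\;3K-4).$$
*For $K\ge3$, it is fully reconstructible if $K-1$ of the atoms are block independent. This holds in particular if their coherence is below $1/(3K-4)$.*

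*Proof.* Planar spaces have $r\le2K$, so Lemma 2 and Theorem 1 give the first claim. Block independence of $K-1$ atoms excludes planarity and gives $r\ge3K-3\ge K+3$, which also excludes a hidden mode. The coherence bound makes the Gram matrix of any $3K-3$ normalized rows strictly diagonally dominant. □

**An exact test:** Blindness is the vanishing of minors that are analytic in $M$. Consequently,
$$Y\notin U\ \text{ and }\ MY\in MU\text{ for an open set of cameras}\quad\Longrightarrow\quad U\text{ has a hidden mode}.\tag{1}$$
Here and below, open sets are nonempty.

Draw $3n$ independent uniform cameras $M_j$. With probability one, $U$ has no hidden mode exactly when $M_1$ is injective on $U$ and the linear conditions $M_jY\in M_jU$ force $Y\in U$. Indeed, a given $Y$ satisfies $MY\in MU$ for almost all $M$ or for almost none. So each new camera lowers the dimension of the solution space until only the first kind remains.

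## 5. Compressible SfM without Block Spark

We now consider finitely many images $W_f=M_f\sum_{j\in S_f}c_{fj}B_j$ with $|S_f|=K$. A *factorization* is any dictionary, cameras and $K$-sparse codes that reproduce them.

**Theorem 2.** *Fix a dictionary, supports $S_f$ and an integer $L'\ge K$. Suppose every $U_{S_f}$ is $K$-dimensional and (fully) reconstructible. Then, for almost all cameras and coefficients, every factorization with $L'$ atoms is (fully) correct in all but at most $3nL'$ frames.*

*Proof.* Rival dictionaries have $d=3nL'$ parameters. For a fixed one, the values of $(M_f,c_f)$ that admit a failing solution form a semialgebraic set of dimension at most $K+2$.

Fix $d+1$ frames. The parameter values for which some rival fails on all of them have dimension at most
$$d+(d+1)(K+2)<(d+1)(K+3),$$
and so have measure zero. There are finitely many choices of these frames. □

Conversely, suppose $U_S$ is as in Lemma 1. Adding a basis of its rival to the dictionary gives a factorization that is almost surely wrong in every frame with support $S$.

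When $L$ is known, the exceptional frames can be removed by a condition that involves no projection. Say that the dictionary has the *rotation spark property* if, for $K$-sparse $c\ne0$ and $c'$ and for $Q\in O(3)$,
$$\sum_jc'_jB_j=Q\sum_jc_jB_j\quad\Longrightarrow\quad(Q,c')=\pm(I,c).\tag{2}$$

**Theorem 3.** *Let $2\le K<L$. Suppose (2) holds, any $K$ atoms have row rank at least $K+3$, and every support occurs in more than $3nL$ frames. Then, for almost all cameras and coefficients, the factorization with $L$ atoms is unique up to one orthogonal transformation, permutation and scaling of the atoms, and one sign per frame.*

*Proof.* By (2), $K$-sparse representations are unique. No nonzero $K$-sparse shape lies in a plane, since reflection in that plane would fix it. By Lemma 2 and Theorem 1, each $U_S$ is fully reconstructible.

Consider another factorization. By Theorem 2, each $S$ has a rival support $\pi(S)$ with $U'_{\pi(S)}=Q_SU_S$. By (2), $\pi$ is injective and hence bijective. Also by (2), $Q_S=\pm Q_T$ whenever $\pi(S)$ meets $\pi(T)$. Since $K\ge2$, all $Q_S$ agree up to sign, and we may take them to be $I$.

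Each rival atom now lies in at least $\binom{L-1}{K-1}$ of the spaces $U_S$. A shape with $s$ nonzero coefficients lies in exactly $\binom{L-s}{K-s}$ of them, which forces $s=1$. Any two rival atoms are independent, so the dictionaries agree up to permutation and scaling.

Finally, apply full reconstructibility to the finitely many rivals $U_T$. Almost surely every frame has only fully correct solutions in them, and (2) reduces these to a sign. □

Block spark implies both dictionary hypotheses. It gives $r=3K$, and it turns the equation in (2) into $c'_jI=c_jQ$.

## 6. Examples

**Block independence and coherence:** Let $K\ge3$ and
$$v_j=\sqrt{2/K}\,\big(\cos(\pi j/K),\ \sin(\pi j/K),\ 0\big)^T,\qquad j=1,\dots,K.$$
The first two coordinates of the $v_j$ form two orthonormal vectors in $\mathbb R^K$. Complete them to an orthonormal basis by the columns of $\Gamma\in\mathbb R^{K\times(K-2)}$. Choose shapes $C_1,\dots,C_{K-2}$ and a row $x$ that together consist of $3K-5$ orthonormal rows. Set
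$$B_j=\sum_l\Gamma_{jl}C_l+v_jx.$$

These atoms are linearly independent. No two $v_j$ are parallel, so any $K-2$ rows of $\Gamma$ are independent, and any $K-2$ atoms are block independent. Moreover,
$$B_jB_l^T-\delta_{jl}I=v_jv_l^T-(v_j^Tv_l)I$$
has entries of size at most $2/K$. The coherence is therefore at most $2/(K-2)$.

With this dictionary known, almost every image determines its camera and code up to sign. The $C_l$ components give the camera and $\Gamma^Tc$, and the $x$ component gives the rest. Yet $Y=e_3x$ is a hidden mode, so by Lemma 1 a rival with $K$ atoms gets almost every depth wrong.

Thus $K-1$ cannot be replaced by $K-2$ in Corollary 1, and its coherence bound has the right order. This example has $r=3K-5$, and planar atoms can have $r=2K$, so its rank bound is sharp for every $K$. These limits concern individual supports, as in Theorem 2. We do not claim them under the extra information of Theorem 3.

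**Wrong cameras at rank $K+2$:** For $K\ge2$ and independent rows $x_1,\dots,x_{K+2}$, let
$$X_\pm(c)=\begin{bmatrix}c_1x_1\mp c_2x_2\\ \pm c_2x_1+c_1x_2\\ \sum_{j=1}^K c_jx_{j+2}\end{bmatrix},\qquad U=\{X_+(c)\},\quad U'=\{X_-(c)\}.$$
The space $U$ is not planar. Its members of rank below three have all columns along $e_3$, so by Lemma 2 it has no hidden mode.

We have $X_-(c)=Q_cX_+(c)$, where $Q_c$ rotates about $e_3$ by $-2\arg(c_1+ic_2)$. Hence $(MQ_c^T,X_-(c))$ is a solution, and for almost every $c$ it could be fully correct only with $Q=Q_c$. But $Q_c$ preserves the third row, which determines the coefficients. So $Q_cU=U'$ would force $Q_c$ to equal both $Q_{e_1}$ and $Q_{e_2}$, which differ. Theorem 1(b) therefore fails at $r=K+2$.

**Wrong depths at rank $K+1$:** Identify $\mathbb R^3$ with the imaginary quaternions. For $q\in\mathbb H^t=\mathbb R^{4t}$, define $X_q$ by $m^TX_q=mq$. Let $U$ and $U'$ come from two different real hyperplanes of $\mathbb H^t$, so that $K=4t-1$ and $r=K+1$. Every nonzero $X_q$ has rank three, so neither obstruction is present.

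Put $u=\cos\theta+\nu\sin\theta$. Since $um_ju=m_j$, the camera with rows $um_1,um_2$ and the shape $X_{uq}$ reproduce the image $MX_q$. Some $\theta$ places $X_{uq}$ in $U'$, and $u\ne\pm1$ for almost every $q$. The new depth is $uz\ne\pm z$. Theorem 1(a) therefore fails at $r=K+1$ whenever $K\equiv3\pmod4$.

## 7. Conclusion

From row rank $K+2$ upward, a shape space fails to determine depth only if it is planar or has a hidden mode. This replaces the coherence heuristic by an exact test for each such support. We have not classified ranks below $K+2$, and we give neither a reconstruction algorithm nor bounds under noise.

---

# Supplementary Material

We prove sufficiency in Theorem 1. Throughout, $U$ is not planar, has no hidden mode, and has $r\ge K+2$. In particular, it is not blind.

**Preparation:** Write a camera as $a=m_1+im_2$ and its image as $w=a^TX\in\mathbb C^n$. The positive multiples of these vectors $a$ are exactly the nonzero solutions of $a^Ta=0$. An infinitesimal camera motion has the form
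$$\dot a=i\omega a+\xi\nu,\qquad\omega\in\mathbb R,\ \xi\in\mathbb C,$$
so that $\dot w=i\omega w+\xi z+a^T\dot X$. Define
$$E=a^TU,\qquad A=E+iE=a^TU_{\mathbb C},\qquad D=E\cap iE.$$
The real space $E$ is $MU$ in complex notation. The complex spaces $A$ and $D$ depend only on $\nu$.

Call a camera *generic* if it is injective on $U$ and $\dim_{\mathbb C}A$ takes its maximal value $\rho$. Such cameras form a dense open set. For them put $k=\dim_{\mathbb C}A/D=\dim_{\mathbb R}E/D$, so that $K=2\rho-k$.

**Lemma 3.** *The following hold for any space that is not blind and has $r>K$.*

*(i) At a generic camera, $\tau(a^TY)=\nu^TY\bmod A$, for $Y\in U_{\mathbb C}$, defines a linear map $A\to\mathbb C^n/A$. It sends $D$ into $(A+\bar A)/A$.*

*(ii) On a dense open set of frames, $z\notin A$, $w\notin D$, and $(M,X)\mapsto w$ is an immersion with tangent space*
$$T=E\oplus\mathbb R\,iw\oplus\mathbb Cz.$$

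*Proof.* (i) The rank of $a^T$ on $U_{\mathbb C}$ is locally constant, so a kernel vector $Y$ extends to nearby kernels. Differentiating $a^TY=0$ with $\dot a=\nu$ gives $\nu^TY\in A$. Thus $\tau$ is well defined.

An element of $D$ has the form $a^TX_1=ia^TX_2$ with $X_1,X_2\in U$. Then $\nu^T(X_1-iX_2)\in A$, and its real part $\nu^TX_1$ lies in $A+\bar A$.

(ii) If $z\in A$ on an open set of frames, then $A$ has zero derivative there. It then contains all rows of $U$, giving $r\le\rho\le K$. If $D=E$, then by (i) all rows lie in $A+\bar A$, giving $r\le2\rho=K$. So $z\notin A$ and $w\notin D$ on a dense open set.

There, suppose $\dot w=0$. Reducing modulo $A$ gives $\xi=0$. Then $i\omega w\in E$ gives $\omega=0$, and injectivity gives $\dot X=0$. □

**Reduction to an analytic family:** Suppose a rival $U'$ has failing solutions for a set of frames of positive measure. By semialgebraic selection, there is an analytic map $(M,X)\mapsto(M',X')$ on an open set, all of whose values fail. We obtain a contradiction by showing that they are correct, or fully correct, on a smaller open set. We shrink the domain freely and keep it connected.

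By Lemma 3, the composite $(M,X)\mapsto(M',X')\mapsto w$ has rank $K+3$. Hence $\dim U'=K$, the first map is a local diffeomorphism, and the second is an immersion. In particular, $U'$ is not blind.

The images of any open set of frames span the row space, so $U$ and $U'$ have the same row space. Lemma 3 therefore applies to $U'$ too, and we mark its objects with primes. Both spaces parametrize the same manifold of images, so $T'=T$ and
$$A+\mathbb Cz=T+iT=A'+\mathbb Cz'.\tag{3}$$
It follows that $\rho'=\rho$ and $k'=k$.

**A simple case, $\rho=K$:** Here we show that $z'=\pm z$.

First, almost every $X$ has rank three. Otherwise the maximal rank is two, since $r>K$. As $U$ is not planar, it has rank-two members $X_1,X_2$ with independent left null vectors $y_1,y_2$. Differentiating $y^TX=0$ gives $y_j^TU\subset\operatorname{row}X_j$. The nonzero row $y_2^TX_1$ lies in both row spaces, so their sum has dimension at most three. Modulo this sum, $X_1$ and $X_2$ vanish and every member of $U$ has rank at most one. Hence $r\le3+(K-2)$, a contradiction.

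By (3), $T\cap iT$ has real dimension $2(K+3)-2(K+1)=4$. Therefore
$$T\cap iT=\mathbb Cw+\mathbb Cz=\mathbb Cw+\mathbb Cz'.$$
Since $\operatorname{Re}w,\operatorname{Im}w,z$ are independent, $z'=\lambda z$ for a real $\lambda\neq0$.

The cones $\{a^TX:a^Ta=0\}$ and $\{a^TX':a^Ta=0\}$ are both integral manifolds of the field $T\cap iT$, so they coincide near $w$. In the basis $\operatorname{Re}w,\operatorname{Im}w,z$, their equations are
$$t_1^2+t_2^2+t_3^2=0\qquad\text{and}\qquad t_1^2+t_2^2+t_3^2/\lambda^2=0.$$
Thus $\lambda=\pm1$.

**Proof of Theorem 1 when $r\ge\rho+3$:** Since $\rho\le K$, this covers all of (b) and the remaining cases of (a). We prove full correctness.

*Step 1: $A'=A$.* Use $(M',X')$ as coordinates on a product of balls. Suppose $\nu$ depends on $X'$, and shrink so that $\partial\nu/\partial X'$ vanishes nowhere. Fix $M'$ and write $A_\nu$ for $A$. By (3), $\dim(A_\nu+A')\le\rho+1$ for infinitely many $\nu$.

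The map $\nu\mapsto[a]$ identifies the sphere with the conic $a^Ta=0$, an irreducible complex curve. So a rank condition on $A_\nu$ that holds infinitely often holds for all but finitely many $\nu$. Any three points of the conic span $\mathbb C^3$, so the spaces $A_\nu$ of three distinct directions span the complexified row space. In particular, $A_\nu=A'$ for at most two $\nu$.

Hence $A_\nu\cap A'$ is a hyperplane of $A'$ for all but finitely many $\nu$. No hyperplane occurs infinitely often. If one did, it would occur for all but finitely many $\nu$ and would contain $w$ for a dense set of $X'$ in the ball. But these $w$ span $A'$.

Now take three cameras $M'$ with distinct viewing directions, and call their spaces $A_1',A_2',A_3'$. Choose $\nu_1,\nu_2$ that cut distinct hyperplanes in each. Then $A_{\nu_1}+A_{\nu_2}$ contains all three spaces, so
$$r\le\dim(A_{\nu_1}+A_{\nu_2}+A'_1)\le\rho+2.$$
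This is a contradiction, so $\nu$ depends only on $M'$. Thus $A$ contains an open piece of $E'$, and $A'=A$.

*Step 2: $E'=E$.* Fix $M'$. Then $a=e^{i\theta}a_0$, with $\theta$ a function of $X'$. Put $E_0=a_0^TU$. We claim that $E'=e^{i\theta_0}E_0$ for some $\theta_0$.

If $k\ge2$, view $A/D=\mathbb C\otimes_{\mathbb R}(E_0/D)$ as the real $2\times k$ matrices. The images $w\in e^{i\theta}E_0$ have rank at most one there, and hence so does all of $E'$. A linear space of such matrices has a common left factor or a common right factor. A common factor in $E_0/D$ is impossible, because $E'$ spans $A/D$ over $\mathbb C$. So $E'\subset e^{i\theta_0}E_0$, with equality by dimension.

If $k=1$, then $2\rho=K+1<r$, so $\tau$ does not send all of $A$ into $(A+\bar A)/A$. By Lemma 3(i), the preimage of that space is exactly $D$. The same holds for $\tau'$ and $D'$. Differentiating $A=A'$ gives $\xi\tau=\xi'\tau'$, so the two maps are proportional and $D'=D$. Now $E'/D$ and $E_0/D$ are real lines in $A/D\cong\mathbb C$, and the claim follows.

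Since $w\notin D$ lies in both $e^{i\theta}E_0$ and $e^{i\theta_0}E_0$, we have $\theta\equiv\theta_0\pmod\pi$. Thus $M$ is a function of $M'$ alone, necessarily a local diffeomorphism, and
$$MU=M'U'.\tag{4}$$

It now suffices to show that $M'=MQ^T$ on an open set, for a constant $Q\in O(3)$. Then (4) and (1) give $U'=QU$, and injectivity gives $X'=QX$.

*Step 3: comparing camera motions.* For fixed $M$, (4) defines a linear isomorphism $X\mapsto X'$. Differentiating $a^TX=a'^TX'$ gives, for all $X\in U$,
$$i\omega w+\xi z\equiv i\omega'w+\xi'z'\pmod E.$$
Reducing modulo $A$ shows that $\xi'=\gamma\xi$, with $\gamma\ne0$. Taking $\xi=0$ then gives $\omega'=\omega$, because $w\notin D$. So in general $\omega'=\omega+\operatorname{Re}(\beta\xi)$. Here $\beta$ and $\gamma$ are complex-valued analytic functions of $M$.

Since $i\operatorname{Re}(\beta\xi)w\equiv i\beta\xi w\pmod E$, we get $\xi(z-\gamma z'-i\beta w)\in E$ for every $\xi$. That is,
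$$z-\gamma z'-i\beta w\in D.\tag{5}$$

Suppose that $\beta$ and $\operatorname{Im}\gamma$ vanish identically. As one-forms on the camera manifold, $\omega$ and $\xi$ satisfy the structure equation $d\omega=\operatorname{Re}\xi\wedge\operatorname{Im}\xi$, and so do $\omega',\xi'$. Thus $\omega'=\omega$ forces $\gamma=\pm1$. The orthonormal bases $(m_1,m_2,\nu)$ and $(m'_1,m'_2,\gamma\nu')$ then obey the same equations of motion. They differ by a constant $Q$, and we are done.

We may therefore assume that $(\beta,\operatorname{Im}\gamma)$ vanishes nowhere.

*Step 4: a distinguished direction.* Let $G$ be the space of real parts of vectors in $D$. It also contains their imaginary parts. Since $D\subset e^{i\theta}E$ for all $\theta$, we have $G\subset m^TU$ for every nonzero $m\perp\nu$. The same holds for $U'$ and $\nu'$.

Take imaginary parts in (5), with and without multiplying by $\bar\gamma$. This gives
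$$y^TU\subset G,\qquad y'^TU'\subset G$$
for the nonzero vectors $y=\operatorname{Im}(\bar\gamma\nu-i\bar\gamma\beta a)$ and $y'=\operatorname{Im}(\gamma\nu'+i\beta a')$. Choose one camera analytically for each $\nu$. We claim that the line $\mathbb Ry$ is constant on an open set of $\nu$.

Call $m\in\mathbb R^3$ *regular* if $\dim m^TU$ is maximal. A plane that contains a regular vector has only finitely many irregular directions. Shrink so that each $\nu^\perp$ contains regular vectors and $\dim y^TU$ is constant.

Fix a regular $m\perp\nu$ and move $\nu$ along the great circle orthogonal to $m$. Then $y$ stays in the subspace $\{v:v^TU\subset m^TU\}$. This subspace contains $m$, and it is proper because $r>K$. Two choices of $m$ give independent directions of motion for $\nu$.

- If $y$ is regular, then $y^TU=m^TU$ along each arc, so $y^TU$ is locally constant. It then equals $m^TU$ for a spanning set of vectors $m$, contradicting $r>K$.
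- If $y$ is irregular, it has finitely many possible directions along each arc. So $\mathbb Ry$ has zero derivative, as claimed.

The same argument applies to $y'$.

*Step 5: reduction to a plane.* Rotate the two world frames so that $y$ and $y'$ are parallel to $e_3$. Put $Z=e_3^TU$ and $Z'=e_3^TU'$. By Step 4, $Z+Z'\subset m^TU$ for an open set of $m$.

Modulo $Z+Z'$, the spaces $U,U'$ become spaces $U_*,U'_*$ of two-row matrices. Let $N,N'$ be the left $2\times2$ blocks of $M,M'$, which we may assume invertible. By (4), $g=N^{-1}N'$ maps $U'_*$ onto $U_*$.

The matrix $g$ is constant up to scale. Otherwise some non-scalar $h=\dot gg^{-1}$ preserves $U_*$. For $\mu\in\mathbb R^2$ that is not an eigenvector of $h^T$, the inclusion $\mu^ThU_*\subset\mu^TU_*$ shows that $\mu^TU_*$ contains every row of $U_*$. Choose $m$ in the open set above whose first two coordinates form such a $\mu$. Then $m^TU$ contains every row of $U$, contradicting $r>K$.

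We can thus write $M=N[I\mid p]$ and $M'=\lambda N[g_0\mid q]$, with $g_0$ constant and $p,q\in\mathbb R^2$. Put $\tilde U=\operatorname{diag}(g_0,1)U'$ and $H=g_0g_0^T$. Equation (4) and orthonormality of the cameras become
$$[I\mid p]\,U=[I\mid q]\,\tilde U,\tag{6}$$
$$I+pp^T=\lambda^2(H+qq^T).\tag{7}$$

If $H$ is scalar, normalize it to $I$. Comparing smallest eigenvalues in (7) gives $\lambda^2=1$, and then $q=\pm p$. So $M'=\pm M\operatorname{diag}(g_0,\pm1)$, and we are done.

*Step 6: a non-scalar $H$ produces a hidden mode.* Positive definite $2\times2$ matrices up to scale form an open disc, bounded by the rank-one matrices. The point $[H+qq^T]$ lies on the segment from $[H]$ to the boundary point $[qq^T]$. It determines $q$ up to sign, and a loop around $[H]$ reverses that sign. The same holds for $p$ and $[I]$.

Let $\Sigma$ be the set of pairs of nonzero vectors $(p,q)$ that satisfy (7) for some $\lambda$. It is a fourfold analytic cover of the disc punctured at $[I]$ and $[H]$. These two points differ, so loops reverse the two signs separately, and $\Sigma$ is connected.

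Our cameras fill an open piece of $\Sigma$, because $p$ is a local coordinate for $\nu$. By analytic continuation, the two sides of (6) together span at most $K$ dimensions everywhere on $\Sigma$. Each has dimension $K$ on a dense open subset. So on a dense open subset of $\Sigma$, (6) holds for all four pairs $(\pm p,\pm q)$. Taking sums and differences gives
$$[I\mid p]\,U=[I\mid0]\,U+p\otimes Z=[I\mid0]\,\tilde U+q\otimes Z'.$$

Move along a ray from $[H]$ whose line misses $[I]$. The direction of $q$ is fixed, so the right side is constant, while the direction of $p$ changes. The common space therefore contains $\mathbb R^2\otimes Z$. Hence $\mathbb R^2\otimes Z\subset MU$ for an open set of cameras.

Since $U$ is not planar, $Z$ contains a row $x\ne0$. Since $U$ is not blind, some $Y\in\mathbb R^3\otimes x$ lies outside $U$. It satisfies $MY\in MU$ on that open set, so (1) gives a hidden mode. This contradiction completes the proof. □
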